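# The Cost of Coordination on a Graph

Claude

*Autonomous unpublished manuscript*

*Abstract*—Identical linear agents can meet a hard constraint on their average input at a total cost independent of their number, provided each of them knows the average state. This paper asks what the constraint costs if each agent measures only the states of its neighbors in an undirected graph. We consider single-input agents whose disturbances also act in the direction of the control input, under a mild nondegeneracy condition. For linear time-invariant (LTI) controllers of any order, an explicit domination invariant determines the optimal $H^2$ cost on every graph, up to agent-dependent constants and a squared logarithm of the degree. On regular graphs whose nontrivial normalized eigenvalues tend to zero, static neighborhood averaging is asymptotically optimal among LTI controllers. For arbitrary causal controllers, the cost per agent vanishes along a sequence of graphs if and only if a vanishing fraction of the agents forms a dominating set.

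## I. INTRODUCTION

Information constraints in distributed control are usually specified by a graph, and a designer would like to know how much performance a given graph costs. This is seldom known. Unless the pattern is quadratically invariant [3], the design problem is in general not convex. Agents may then signal through the plant, and nonlinear controllers may outperform linear ones [4].

Madjidian and Mirkin [1] studied identical agents coupled by a constraint on their center of mass. They showed that the optimal unstructured controller is diagonal plus rank one, and that its cost of coordination per agent decays as $1/\nu$ with the number of agents $\nu$. Sparse controllers appear there only in a numerical comparison, without a guarantee of optimality. Together with Rantzer [2], they later treated delays and sampling imposed uniformly on all links, in which case the cost per agent no longer vanishes. Both solutions connect every agent with every other.

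This paper asks which property of a graph determines the cost of coordination. We assume that the agents have one input, that disturbances also act along this input, and that the constraint is nondegenerate (assumptions $\mathcal A_{1\text{–}3}$ below). Let $k$ be the size of the largest neighborhood.

1. On every undirected graph, the optimal LTI cost lies between $C_1\Gamma$ and $C_2(1+\ln k)^2\Gamma$. Here $\Gamma$ is an explicit graph invariant and the constants depend only on the agent (Theorem 3.4). For example, $\Gamma=2\nu/k$ on regular graphs, and $\Gamma$ is of order $\sqrt\nu$ on a star.
2. On regular graphs whose nontrivial normalized eigenvalues tend to zero, we find the optimal LTI cost up to a factor $1+o(1)$. It is attained by the law of [1] with the global average replaced by the neighborhood average (Theorem 3.5).
3. Over all causal controllers, the cost per agent vanishes if and only if the domination number is $o(\nu)$. On the ring of range $\eta\le\nu/4$ used in [1], it is of order $1/\eta$ (Theorem 4.2).

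The closest earlier limitations of local feedback concern coherence on lattices [5], [6]. They address a different objective and, as noted in [7], cover controllers that are static or of low local order. Information-theoretic bounds on signaling through the plant are available for problems with two decision makers, e.g., [8], [9]. The lower bounds below hold on arbitrary undirected graphs, with no restriction on the order, gain, or symmetry of the controller.

Section II presents two motivating examples. LTI controllers are studied in Section III and general ones in Section IV, where we also show that the assumption on the disturbances cannot be dropped. Section V lists what remains open.

*Notation:* The transpose and conjugate transpose of $M$ are $M'$ and $M^*$. We write $|\cdot|$ for the Frobenius norm or the cardinality, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the $H^2$ and $H^\infty$ norms. The all-ones vector is $\mathbf 1$ and $e_1$ is the first basis vector. Transfer functions are real-rational and proper. They are evaluated at $s=\mathrm j\omega$ in pointwise estimates, and $\langle g\rangle:=\frac1{2\pi}\int_{\mathbb R}g\,\mathrm d\omega$.

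## II. MOTIVATING EXAMPLES

### A. Wind turbines on a ring

In the wind farm of [1, Sec. II], the power deviations of the turbines must sum to zero. Static gains that use $\eta$ neighbors on each side of a ring are computed there by a local search, and they perform worse than the rank-one law. The experiment cannot tell whether this is due to local minima, to the lack of controller dynamics, or to the graph itself.

### B. Wiring a swarm

One coordinate of the "tadpole" agents of [1, §III-C4], driven by white noise of unit intensity, is

$$\dot x_i=u_i+w_i,\qquad \sum_i u_i=-25\sum_i x_i, \tag{1}$$

and each agent would prefer $u_i=-x_i$. Suppose that an agent can measure $k$ states, including its own. We may form disjoint teams of size $k$, each enforcing the constraint separately. Alternatively, we may use a well-connected graph, hoping that a sophisticated controller will spread information through the swarm. We shall see that no graph and no LTI controller improves on the teams by as much as $0.1\%$, whereas for other agents teams lose by an arbitrarily large factor.

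## III. LTI COORDINATION WITH SPARSITY CONSTRAINTS

### A. Problem statement

Consider $\nu$ systems

$$\dot x_i=Ax_i+B_ww_i+Bu_i,\qquad x_i(0)=0,$$

with scalar inputs $u_i$ and independent vector-valued Gaussian white noises $w_i$ of unit intensity. For a given gain $\bar F$ they must satisfy

$$\sum_{i=1}^\nu (u_i-\bar Fx_i)=0. \tag{2}$$

The performance index is

$$\mathcal J=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\sum_i\bigl(x_i'Q_\alpha x_i+u_i^2\bigr)\mathrm dt,\qquad Q_\alpha\ge0 .$$

This is the $H^2$ version of the problem of [1] with equal masses. Let $X_\alpha$ be the stabilizing solution of $A'X_\alpha+X_\alpha A+Q_\alpha-X_\alpha BB'X_\alpha=0$, and put $F_\alpha:=-B'X_\alpha$ and $A_\alpha:=A+BF_\alpha$. We assume that

- $\mathcal A_1$: $A+B\bar F$ is Hurwitz, $(Q_\alpha,A)$ has no unobservable imaginary modes, and $B_w$ has full column rank;
- $\mathcal A_2$: $B_we_1=B$;
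- $\mathcal A_3$: $(\bar F-F_\alpha)B_w\neq0$.

*Remark 3.1 (on the assumptions):* $\mathcal A_2$ is a normalized form of $0\ne B\in\operatorname{Im}B_w$, which holds for every $B\neq0$ if $B_w$ is square, as in [2]. Indeed, an orthogonal change of $w_i$ then gives $B_we_1=\kappa B$ with $\kappa>0$, and dividing $B_w$ by $\kappa$ divides all optimal costs by $\kappa^2$. If $\bar F=0$, then $\mathcal A_3$ only excludes the trivial case $F_\alpha=0$, because $F_\alpha B=-B'X_\alpha B$. ▽

Let $\mathcal G$ be an undirected graph on the agents. Denote by $N_i$ the set consisting of $i$ and its neighbors, and put

$$k_i:=|N_i|,\qquad k:=\max_ik_i,\qquad N(D):=\bigcup_{i\in D}N_i .$$

The *domination number* $\gamma$ is the least size of a set $D$ such that $N(D)$ contains all agents.

A controller is *admissible* if

- each $u_i$ is a causal (progressively measurable) functional of the trajectories $x_j$, $j\in N_i$;
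- the closed loop has a solution, possibly a weak one, along which (2) holds, $\mathbb E\int_0^T|u|^2\mathrm dt<\infty$ for all $T$, and $\mathbb E|x(T)|^2/T\to0$.

As in [1], agents thus measure the states of their neighbors and exchange no other messages.

With $v_i:=u_i-F_\alpha x_i$, completion of squares gives the *cost of coordination*

$$\Delta:=\mathcal J-\nu\operatorname{tr}(B_w'X_\alpha B_w)=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T|v|^2\mathrm dt .$$

Its infimum over admissible controllers is denoted $\Delta_{\rm all}$. Its infimum over those that are also finite-dimensional, LTI, and internally stabilizing is $\Delta_{\rm lti}$.

The agents enter the analysis through

$$\begin{bmatrix}\Psi(s)&\psi(s)\end{bmatrix}:=(\bar F-F_\alpha)(sI-A_\alpha)^{-1}\begin{bmatrix}B_w&B\end{bmatrix},\qquad\Phi(\omega):=|\Psi(\mathrm j\omega)|^2 .$$

By $\mathcal A_1$, $(1-\psi)^{-1}$ is stable. By $\mathcal A_2$, $\psi=\Psi e_1$. Fix $b$ such that $\Phi(\omega)\le b/(1+\omega^2)$ and define

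$$\bar c:=\|(1-\psi)^{-1}\Psi\|_2^2,\qquad c_\alpha:=\langle\Phi\rangle,\qquad c_0:=\tfrac12\langle\ln(1+\Phi)\rangle .$$

The first of these is the optimal cost on the complete graph, for every $\nu$ [1, Thm. 3.1]. Below, $C$ stands for positive constants that depend only on $(A,B,B_w,Q_\alpha,\bar F)$ and may differ between occurrences.

The graph enters through

$$\Lambda(t):=\min_{D}\Bigl\{|D|+t\sum_{j\notin N(D)}\frac1{k_j}\Bigr\},\qquad \Gamma:=\sum_{l=0}^\infty2^l\Lambda(4^{-l}), \tag{3}$$

where $D$ ranges over all sets of agents, including the empty one. The function $\Lambda$ is nondecreasing and satisfies $\Lambda(at)\le a\Lambda(t)$ for $a\ge1$. Since $|N(D)|\le k|D|$, we also have $\Lambda(1)\ge\nu/k$.

### B. Problem solution

Put $y_j:=w_j+e_1v_j$, so that $\dot x_j=A_\alpha x_j+B_wy_j$. Measuring $x_j$ is equivalent to measuring $y_j$, and (2) reads $\sum_iv_i=\sum_j\Psi y_j$. An LTI law $v=Kx$ becomes $v=Ly$, where $L:=K\bigl(I\otimes(sI-A_\alpha)^{-1}B_w\bigr)$ is strictly proper.

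Let a hat denote right multiplication by $I\otimes e_1$. The closed-loop map from $w$ to $v$ is

$$V=SL,\qquad\text{where } S:=(I-\hat L)^{-1}=I+\hat V,$$

and $\Delta=\|V\|_2^2$. The transfer matrix from $w$ to $y$ is nonsingular, so the requirements on the controller become (cf. [2, Lemma 3.2])

$$L_{ij}=0\ \text{ for } i\notin N_j,\qquad\sum_iL_{ij}=\Psi\ \text{ for all } j. \tag{4}$$

Conversely, let $L$ be stable, strictly proper, and satisfy (4), and let $S$ be stable. If $B_w^+$ is a left inverse of $B_w$, then $K=L\bigl(I\otimes B_w^+(sI-A_\alpha)\bigr)$ is stable, proper, internally stabilizing, and admissible.

By (4) and the Cauchy–Schwarz inequality, the $j$th block column of $L$ satisfies

$$|L_j|^2\ge\Phi/k_j . \tag{5}$$

The difficulty is that the cost involves $SL$, which feedback can make much smaller than $L$. We limit this effect by Bode's sensitivity integral [10], in the following form. If a scalar $g$ is stable and $g(\infty)=1$, then

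$$\langle\ln|g|^2\rangle\ \ge\ \lim_{s\to\infty}s\,(g(s)-1)=\langle2\operatorname{Re}(g-1)\rangle, \tag{6}$$

with equality if $1/g$ is stable.

*Lemma 3.1:* For every internally stabilizing LTI controller, $h:=\ln\det(I+LL^*)$ satisfies $\langle h\rangle\le2\Delta$.

*Proof:* Since $\ln\det M\le\operatorname{tr}(M-I)$ for $M>0$, at almost every frequency

$$h+\ln|\det S|^2=\ln\det(SS^*+VV^*)\le2\operatorname{Re}\operatorname{tr}\hat V+|\hat V|^2+|V|^2 .$$

The functions $\det S$ and $1+\operatorname{tr}\hat V$ are stable and differ by $O(s^{-2})$ at infinity. Hence (6) gives $\langle\ln|\det S|^2\rangle\ge\langle2\operatorname{Re}\operatorname{tr}\hat V\rangle$. The claim follows by integrating and using $|\hat V|\le|V|$. □

Next we bound the determinant from below by sparsity alone. The triangular submatrices used for this purpose are those behind the Grundy domination bound on minimum rank [11]. We count them with weights, in the spirit of volume sampling [12].

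*Lemma 3.2:* Let the complex matrix $M$ have $\nu$ rows and block columns $M_1,\dots,M_\nu$, where $M_j$ vanishes outside the rows in $N_j$. Then, for all $\theta\ge0$,

$$\det(I+\theta MM^*)\ge(1+\theta)^\lambda,\qquad\lambda:=\min_D\Bigl\{|D|+\sum_{j\notin N(D)}|M_j|^2\Bigr\}.$$

*Proof:* By the Cauchy–Binet formula, the determinant equals $\sum_r\sigma_r\theta^r$, where $\sigma_r$ is the sum of the squared moduli of all $r\times r$ minors of $M$ and $\sigma_0=1$.

Call a sequence $(i_1,t_1),\dots,(i_r,t_r)$ of positions of nonzero entries *legal* if each column $t_q$ lies in a block $j\notin N(\{i_1,\dots,i_{q-1}\})$. Its *weight* is the product of the squared moduli of these entries. In a legal sequence, the entry at $(i_p,t_q)$ vanishes for $p<q$. The rows are therefore distinct, as are the columns, and they form a triangular submatrix. The squared modulus of its determinant is the weight. The expansion of this determinant has only one nonzero term, so the submatrix determines the $r$ positions up to their order. Consequently, $r!\,\sigma_r$ is at least the total weight of the legal sequences of length $r$.

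If a legal sequence has length $q$ and row set $D$, the factors contributed by its one-step extensions sum to $\sum_{j\notin N(D)}|M_j|^2\ge\lambda-q$. Thus $\sigma_r\ge\binom\lambda r$ for $r\le m:=\lceil\lambda\rceil$. Finally, $\binom\lambda{m+1}\le0$, so Taylor's theorem gives $\sum_{r\le m}\binom\lambda r\theta^r\ge(1+\theta)^\lambda$. □

Apply the lemma to $M=L(\mathrm j\omega)/\sqrt\theta$. For almost every $\omega$ and every $\theta>0$, we obtain a set $D$ such that

$$|D|+\frac1\theta\sum_{j\notin N(D)}|L_j|^2\le\frac{h}{\ln(1+\theta)} . \tag{7}$$

All lower bounds of this section follow from (7).

For the upper bound we need one building block. An agent, called the *hub* and labeled $0$, takes over a filtered part of the load $\Psi y_j$ of $m$ of its neighbors, called the *leaves*. It reports the total through its own motion, and the leaves share it equally. Linear feedback coding over a Gaussian channel works on the same principle [13].

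Let $f$ and $(1-f\psi)^{-1}$ be stable, with

$$\|f\|_\infty\le3,\qquad\|(1-f\psi)^{-1}\|_\infty\le2\|(1-\psi)^{-1}\|_\infty . \tag{8}$$

Let $\phi$ be the stable and stably invertible function with $|\phi|^2=1+m|f|^2\Phi$ and $\phi(\infty)=1$. With $R:=(\phi-1+\psi)/(1-f\psi)$, the *star law* is

$$v_0=\Psi y_0+f\Psi\sum_{j=1}^my_j-R\,e_1'y_0,\qquad v_j=\frac1mR\,e_1'y_0 . \tag{9}$$

For $m=0$ we take $v_0=\Psi y_0$. The corresponding $L$ is stable and strictly proper. Its column sums are $\Psi$ for the hub and $f\Psi$ for the leaves.

*Lemma 3.3:* Under the star law, $S$ is stable, $\|S\|_\infty\le C$, and

$$\|V\|_2^2\le C+\langle\ln(1+m|f|^2\Phi)\rangle,$$

where $C$ is independent of $m$ and $f$.

*Proof:* For $m=0$ we have $S=(1-\psi)^{-1}$ and $\|V\|_2^2=\bar c$. Let $m\ge1$ and put $z:=e_1'y_0=e_1'w_0+v_0$. Substituting $y_j=w_j+e_1v_j$ into (9) and using $1-\psi+(1-f\psi)R=\phi$, we get

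$$\phi z=e_1'w_0+\Psi(I-e_1e_1')w_0+f\Psi\sum_{j=1}^mw_j .$$

Hence $V$ and $S$ are stable. The three terms on the right are independent and $|\phi|\ge1$. The spectral density of $z$ is therefore at most $1+b$, and that of $v_0=z-e_1'w_0$ is at most

$$|\phi^{-1}-1|^2+\Phi+1-|\phi|^{-2}=2\operatorname{Re}(1-\phi^{-1})+\Phi .$$

By (6) with $g=\phi^{-1}$, the variance of $v_0$ is at most $\langle\ln|\phi|^2\rangle+c_\alpha$. By (6) with $g=\phi$,

$$\|\phi-1\|_2^2=\langle|\phi|^2-1\rangle-\langle\ln|\phi|^2\rangle\le9mc_\alpha .$$

Thus $\|R\|_2^2\le Cm$, and the total variance of the leaves is at most $(1+b)\|R\|_2^2/m\le C$.

Finally, $\|R\|_\infty^2\le Cm$. So $|V|^2\le4+b+(1+b)\|R\|_\infty^2/m\le C$ at every frequency, which bounds $S=I+\hat V$. □

We can now state the main result of this section.

*Theorem 3.4:* Let $\mathcal A_{1\text{–}3}$ hold. There are $C_1,C_2>0$, depending only on $(A,B,B_w,Q_\alpha,\bar F)$, such that on every undirected graph

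$$C_1\Gamma\le\Delta_{\rm lti}\le C_2(1+\ln k)^2\,\Gamma \tag{10}$$

and

$$c_0\,\frac\nu k\le\Delta_{\rm lti}\le C_2\sqrt{\gamma\nu}. \tag{11}$$

*Proof: Lower bounds.* By (5) and (7), $h\ge\Lambda(\Phi/\theta)\ln(1+\theta)$. The choice $\theta=\Phi(\omega)$, together with Lemma 3.1, gives $\Delta\ge c_0\Lambda(1)\ge c_0\nu/k$.

The choice $\theta=1$ gives $2\Delta\ge\langle\Lambda(\Phi)\rangle\ln2$. By $\mathcal A_3$, $\omega^2\Phi(\omega)$ has a positive limit at infinity. Hence there are $\omega_0>0$ and $\delta\in(0,1]$ such that $\Phi\ge\delta4^{-l}$ on $[2^l\omega_0,2^{l+1}\omega_0]$ for all $l\ge0$. Summing over these intervals yields $\langle\Lambda(\Phi)\rangle\ge\delta\omega_0\Gamma/(2\pi)$.

*Upper bound in (11).* Partition the agents into $\gamma$ stars centered at a minimum dominating set, and use (9) with $f=1$ in each. Then (4) holds. A star with $m$ leaves costs at most $C+\langle\ln(1+mb/\omega^2)\rangle=C+\sqrt{mb}$. The total is thus at most $C\gamma+\sqrt{b\gamma\nu}$, and $\gamma\le\sqrt{\gamma\nu}$.

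*Upper bound in (10).* Each agent will send the slow part of its load to a hub and spread the rest over its neighborhood. The construction has four steps.

*1) Filters.* Let $n:=\lceil1+\ln k\rceil$ and $\Omega:=\max\{1,4\sqrt b\,\|(1-\psi)^{-1}\|_\infty\}$. For $l\ge0$ put

$$g_l(s):=\Bigl(1+\frac s{2^ln\Omega}\Bigr)^{-n},\qquad f_l:=1-(1-g_l)^2 .$$

On the imaginary axis,

$$|f_l|\le3|g_l|\le3,\qquad|1-g_l|\le\min\{2,\ 2^{-l}|\omega|/\Omega\}. \tag{12}$$

Hence $\|(1-f_l)\psi\|_\infty\le2\sqrt b/\Omega$. Since $1-f_l\psi=(1-\psi)+(1-f_l)\psi$, the small gain theorem shows that $(1-f_l\psi)^{-1}$ is stable and that (8) holds.

For $|\omega|\ge2^{l+1}n\Omega$ we have $|g_l|^2\le5^{-n}\le1/k$. Split the integral in Lemma 3.3 at this frequency. A star with the filter $f_l$ and $m\le k$ leaves then costs at most

$$C+9c_\alpha+\frac{2^{l+1}n\Omega}{\pi}\ln(1+9kb)\le Cn^22^l . \tag{13}$$

*2) Hubs.* Let $a\ge1$ be a constant to be fixed below, and let $D_l$ attain the minimum in $\Lambda(a4^{-l})$. These sets are empty for large $l$, and

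$$\sum_l\Bigl(2^l|D_l|+a2^{-l}\sum_{j\notin N(D_l)}\frac1{k_j}\Bigr)\le a\Gamma . \tag{14}$$

Adding an agent $i$ to $D_l$ cannot lower the objective, so

$$\sum_{j\in N_i\setminus N(D_l)}\frac1{k_j}\le\frac{4^l}a\qquad\text{for all } i,l. \tag{15}$$

The hubs are the members of $\bigcup_lD_l$. The *level* of a hub is the largest $l$ for which it belongs to $D_l$.

For every other agent $j$, let $q_j$ be the least $q\ge0$ such that $j\notin N(D_l)$ for all $l\ge q$. If $q_j\ge1$, then $j$ is adjacent to a hub of level exactly $q_j-1$. We make it a leaf of one such hub and put $\epsilon_j:=1-f_{q_j-1}$. If $q_j=0$, the agent joins no star and $\epsilon_j:=1$. For hubs, put $\epsilon_j:=0$.

Let $L^0$ consist of the star laws on these disjoint stars, with the filter $f_l$ at level $l$, and let it be zero elsewhere. By Lemma 3.3, (13), and (14), its closed-loop maps are stable and satisfy

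$$\|S^0\|_\infty\le C_S,\qquad\|V^0\|_2^2\le Cn^2a\Gamma,$$

where $C_S$ depends on neither $a$ nor the graph. Define $L^1_{ij}:=\epsilon_j\Psi/k_j$ for $i\in N_j$ and $L^1_{ij}:=0$ otherwise. Then $L:=L^0+L^1$ is stable, strictly proper, and satisfies (4).

*3) Bounds on $L^1$.* Put $\chi_0:=1/(1+\omega^2)$ and $\chi_q:=\min\{4^q/\omega^2,\ \omega^2/4^q\}$ for $q\ge1$. Then $\sum_q\chi_q\le4$ and $\langle\chi_q\rangle\le2^q$. An agent with $q_j=q$ lies outside $N(D_q)$ and, by (12), satisfies

$$|\epsilon_j|^2\Phi\le16b\,4^{-q}\chi_q .$$

Grouping the agents by $q_j$ and using (14) and (15), we obtain

$$\|L^1\|_2^2=\sum_j\frac{\langle|\epsilon_j|^2\Phi\rangle}{k_j}\le16b\,\Gamma,\qquad\sum_{j\in N_i}\frac{|\epsilon_j|^2\Phi}{k_j}\le\frac{64b}a .$$

For every $\zeta\in\mathbb C^\nu$, the Cauchy–Schwarz inequality now gives

$$|\hat L^1\zeta|^2\le\sum_i\Bigl(\sum_{j\in N_i}\frac{|\epsilon_j|^2\Phi}{k_j}\Bigr)\Bigl(\sum_{j\in N_i}\frac{|\zeta_j|^2}{k_j}\Bigr)\le\frac{64b}a|\zeta|^2 .$$

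*4) Closing the loop.* Take $a:=\max\{1,256\,bC_S^2\}$, so that $\|S^0\hat L^1\|_\infty\le1/2$. Then $S=(I-S^0\hat L^1)^{-1}S^0$ is stable and

$$V=(I-S^0\hat L^1)^{-1}(V^0+S^0L^1).$$

Therefore $\|V\|_2\le2\bigl(\|V^0\|_2+C_S\|L^1\|_2\bigr)\le Cn\sqrt\Gamma$. □

### C. Discussion

*1) The invariant:* The $l$th term of $\Gamma$ is the cost of the $l$th octave of frequencies. Within this octave a hub costs $2^l$, almost regardless of how many agents it serves. An agent not served by a hub costs $2^{-l}/k_j$.

On a regular graph the empty set is optimal in (3) for $t\le1$, so $\Gamma=2\nu/k$. On a star, $\Lambda(t)=\min\{1,\ t(\frac{\nu-1}2+\frac1\nu)\}$, so $\Gamma$ is of order $\sqrt\nu$. Since $\gamma=1$, (10) and (11) show that $\Delta_{\rm lti}$ is then of order $\sqrt\nu$, with no logarithmic gap. Thus a coordinator that can broadcast the average, as in [1], keeps the cost bounded. A linear time-invariant coordinator that must convey the average through its own noisy state incurs a cost of order $\sqrt\nu$.

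*2) The exact cost on expanders:* Let $\mathcal G$ be regular, and let $W_{ij}:=1/k$ for $j\in N_i$ and $W_{ij}:=0$ otherwise. The sparse counterpart of the law of [1] is

$$u_i=F_\alpha x_i+(\bar F-F_\alpha)\frac1k\sum_{j\in N_i}x_j . \tag{16}$$

The following result shows that it is nearly optimal whenever $\tilde W:=W-\mathbf 1\mathbf 1'/\nu$ is small. Nonbipartite Ramanujan graphs, for instance, have $\|\tilde W\|=O(k^{-1/2})$ [14].

*Theorem 3.5:* Let $\mathcal A_{1\text{–}3}$ hold. There are $\rho_0\in(0,1)$ and $C$, depending only on $(A,B,B_w,Q_\alpha,\bar F)$, with the following property. If $\mathcal G$ is regular and $\|\tilde W\|\le\rho$ for some $\rho\in(0,\rho_0]$, then (16) is admissible and its cost $\Delta_{\rm avg}$ satisfies

$$\Bigl(1-\frac C{\ln(1/\rho)}\Bigr)\Delta_*\le\Delta_{\rm lti}\le\Delta_{\rm avg}\le(1+C\rho)\Delta_*,\qquad\Delta_*:=\bar c+\Bigl(\frac\nu k-1\Bigr)c_\alpha .$$

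*Proof:* Put $Y:=|\tilde W|^2=\nu/k-1$ and $\rho_0:=\min\{1/\mathrm e,\ 1/(2\sqrt b)\}$.

Law (16) corresponds to $L=W\otimes\Psi$. In an orthonormal eigenbasis of $W$, the closed loop splits into the systems $\lambda(1-\lambda\psi)^{-1}\Psi$, one for each eigenvalue $\lambda$. One eigenvalue is $1$. The others have modulus at most $\rho$, and their squares sum to $Y$. All these systems are stable, and $\Delta_{\rm avg}\le\bar c+Yc_\alpha/(1-\rho\sqrt b)^2$.

Now take any admissible stabilizing LTI controller. By (4), $\mathbf 1'V=\mathbf 1'\otimes(1-\psi)^{-1}\Psi$. Hence $\tilde V:=(I-\mathbf 1\mathbf 1'/\nu)V$ satisfies $\|\tilde V\|_2^2=\Delta-\bar c$.

Fix a frequency and take $D$ from (7) with $\theta=1/\rho$. Let the subscript $U$ denote restriction to the block columns $j\notin N(D)$. Then

$$|D|\le h/\ln(1/\rho),\qquad|L_U|^2\le h/\rho .$$

The matrix $Z:=\tilde W\otimes\Psi$ satisfies $|Z|^2=Y\Phi$, $\|Z\|\le\rho\sqrt b$, and $\mathbf 1'Z=0$. By (4), $\operatorname{tr}Z_j^*L_j=(1/k-1/\nu)\Phi$ for each $j$. At least $\nu-k|D|$ block columns are retained, so

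$$\operatorname{tr}Z_U^*L_U\ge Y\Phi-b|D| .$$

On the other hand, $L=V-\hat VL$, and therefore

$$\operatorname{tr}Z_U^*L_U\le|Z||\tilde V|+\|Z\|\,|V|\,|L_U|\le\tfrac12\bigl(Y\Phi+|\tilde V|^2\bigr)+\tfrac12\sqrt{b\rho}\,\bigl(|V|^2+h\bigr).$$

Combining the two estimates eliminates $D$:

$$Y\Phi\le|\tilde V|^2+\frac{2bh}{\ln(1/\rho)}+\sqrt{b\rho}\,\bigl(|V|^2+h\bigr).$$

Integration and Lemma 3.1 give $\Delta_*\le\bigl(1+4b/\ln(1/\rho)+3\sqrt{b\rho}\,\bigr)\Delta$, which implies the lower bound. □

On the complete graph $\tilde W=0$, and letting $\rho\to0$ recovers the cost $\bar c$ of [1].

### D. Swarm example (cont'd)

Let $k$ divide $\nu$. On disjoint teams of size $k$, condition (4) forces each team to meet the constraint separately, so $\Delta_{\rm lti}=\bar c\,\nu/k$. For (1) we have $\Psi=-24/(s+1)$ and

$$c_0=\tfrac12(\sqrt{577}-1)>11.51,\qquad\bar c=11.52,\qquad c_\alpha=288 .$$

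By (11), teams are within $0.1\%$ of the best LTI controller on the best graph with neighborhoods of size at most $k$. By Theorem 3.5, expanders cost $25$ times more in the limit $\rho\to0$, $\nu/k\to\infty$. If the gain $25$ in (1) grows without bound, then $c_0/\bar c\to1$. The lower bound in (11) therefore cannot be improved by any agent-independent factor.

The ranking is reversed for $A=-\varepsilon<0$, $B=B_w=Q_\alpha=1$, and $\bar F=0$. In this case $\bar c/c_\alpha=\sqrt{1+\varepsilon^{-2}}$, so for small $\varepsilon$ expanders outperform teams by an arbitrarily large factor.

## IV. GENERAL CAUSAL CONTROLLERS

Frequency-domain arguments do not apply to nonlinear or time-varying controllers, so we replace Bode's integral with relative entropy. The idea is that the rest of the network can learn about a group of agents only through the control effort spent in the neighborhood of that group.

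### A. A local bound

Let $H(\cdot\,|\,\cdot)$ denote relative entropy and $\mathbb W$ the Wiener measure on $[0,T]$, of the appropriate dimension. We use two known facts.

*(F1)* Let $\beta$ be a Wiener process plus the integral of an adapted drift $d$ with $\mathbb E\int_0^T|d|^2\mathrm dt<\infty$. Then [15], [16, Ch. 7]

$$H(\operatorname{Law}\beta\,|\,\mathbb W)=\tfrac12\,\mathbb E\int_0^T\bigl|\mathbb E[d(t)\mid\beta(\tau),\tau\le t]\bigr|^2\mathrm dt .$$

We apply this formula to marginals of an interacting system, as was done by Lacker [17] for propagation of chaos.

*(F2)* Let $\mathcal C_T$ be the covariance operator on $L^2[0,T]$ of a stationary process with the rational spectral density $\Phi$. Then $\frac1T\ln\det(I+\lambda\mathcal C_T)\to\langle\ln(1+\lambda\Phi)\rangle$ for every $\lambda\ge0$ [18, Ch. 8]. The limit is the same for the response of $\Psi$ to white noise from the zero state, because the two covariances differ by a nonnegative operator whose trace is bounded in $T$.

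*Lemma 4.1:* Let $\mathcal A_{1,2}$ hold. For every admissible controller and every nonempty set $J$ of agents,

$$\liminf_{T\to\infty}\frac1T\,\mathbb E\int_0^T\sum_{i\in N(J)}v_i^2\,\mathrm dt\ \ge\ c_0\frac{|J|}{|N(J)|}.$$

*Proof:* Fix $T$ and put $\mathcal E:=\mathbb E\int_0^T\sum_{i\in N(J)}v_i^2\,\mathrm dt$. The process $\beta_i(t):=\int_0^ty_i$ is a Wiener process with the added drift $e_1v_i$, and $\beta_i$ and $x_i$ determine each other causally.

Let $\mathbb P$ be the joint law of all $\beta_i$, and let $\mathbb P_{\rm out}$ be the law of those with $i\notin J$. Let $\mathbb Q$ be the product of $\mathbb P_{\rm out}$ and the Wiener measure for the agents in $J$.

An agent $i\notin N(J)$ lies outside $J$ and measures no agent in $J$. Its drift is therefore unaffected by the conditioning when (F1) is applied to $\mathbb P_{\rm out}$. The chain rule for relative entropy yields

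$$H(\mathbb P|\mathbb Q)=H(\mathbb P|\mathbb W)-H(\mathbb P_{\rm out}|\mathbb W)\le\mathcal E/2 .$$

Next, (2) gives $\sum_{i\in N(J)}v_i=\xi+r$, where

$$\xi:=\sum_{j\in J}(\bar F-F_\alpha)x_j,\qquad r:=\sum_{j\notin J}(\bar F-F_\alpha)x_j-\sum_{i\notin N(J)}v_i .$$

Here $\xi$ is a linear functional of the $\beta_j$ with $j\in J$, and $r$ is a functional of the remaining ones. Put

$$G:=\frac1{2|N(J)|}\int_0^T(\xi+r)^2\,\mathrm dt .$$

The Cauchy–Schwarz inequality gives $\mathbb E_{\mathbb P}G\le\mathcal E/2$. By Jensen's inequality,

$$\mathcal E\ge H(\mathbb P|\mathbb Q)+\mathbb E_{\mathbb P}G\ge-\ln\mathbb E_{\mathbb Q}\,\mathrm e^{-G}.$$

Under $\mathbb Q$, the process $\xi$ is independent of $r$. It is centered Gaussian with covariance $|J|\,\mathcal C_T$, where $\mathcal C_T$ is the zero-state covariance from (F2). A scalar $\zeta\sim\mathcal N(0,\sigma^2)$ satisfies $\mathbb E\,\mathrm e^{-(\zeta+t)^2/2}\le(1+\sigma^2)^{-1/2}$ for every $t$. Condition on $r$ and apply this estimate in an eigenbasis of $\mathcal C_T$. The result is

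$$\mathcal E\ge\tfrac12\ln\det(I+\lambda\mathcal C_T),\qquad\lambda:=|J|/|N(J)|\le1 .$$

The claim follows from (F2) and $\ln(1+\lambda\Phi)\ge\lambda\ln(1+\Phi)$. □

### B. Graphs with a vanishing cost per agent

Adding up the local bounds leads to the *fractional domination number*

$$\gamma_{\rm f}:=\max\Bigl\{\sum_jp_j:\ p\ge0,\ \sum_{j\in N_i}p_j\le1\ \text{for all } i\Bigr\}.$$

*Theorem 4.2:* Let $\mathcal A_{1\text{–}3}$ hold.

(a) On every undirected graph,

$$c_0\Bigl(\frac{\gamma_{\rm f}}\nu\Bigr)^2\le\frac{\Delta_{\rm all}}\nu\le\frac{\Delta_{\rm lti}}\nu\le C_2\sqrt{\frac\gamma\nu}.$$

(b) Along any sequence of undirected graphs, the conditions $\Delta_{\rm all}/\nu\to0$, $\Delta_{\rm lti}/\nu\to0$, and $\gamma/\nu\to0$ are equivalent.

(c) On the ring with $\eta\ge1$ neighbors on each side and $\nu\ge4\eta$,

$$\frac{c_0\,\nu}{8\eta}\le\Delta_{\rm all}\le\bar c\,\Bigl\lceil\frac\nu{\eta+1}\Bigr\rceil,$$

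and the upper bound is achieved by a static linear law.

*Proof:* (a) Let $p$ attain $\gamma_{\rm f}$. Summing its constraints gives $\sum_jk_jp_j\le\nu$. Apply Lemma 4.1 to each $J=\{j\}$ and add the results with the weights $p_j$. Each $v_i^2$ receives a total weight of at most one, so

$$\Delta\ge c_0\sum_j\frac{p_j}{k_j}\ge c_0\frac{(\sum_jp_j)^2}{\sum_jk_jp_j}\ge c_0\frac{\gamma_{\rm f}^2}\nu .$$

The upper bound is (11).

(b) Since $c_0>0$, it suffices by (a) to show that $\gamma_{\rm f}/\nu\to0$ implies $\gamma/\nu\to0$. This follows by standard randomized rounding. By linear programming duality, there is $z\ge0$ with $\sum_iz_i=\gamma_{\rm f}$ and $\sum_{i\in N_j}z_i\ge1$ for all $j$. Select each agent $i$ independently with probability $\min\{1,tz_i\}$, and then add all undominated agents. The expected size of the resulting dominating set is at most $t\gamma_{\rm f}+\nu\mathrm e^{-t}$. The choice $t=\ln(\nu/\gamma_{\rm f})$ gives $\gamma\le\gamma_{\rm f}\bigl(1+\ln(\nu/\gamma_{\rm f})\bigr)$.

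(c) Apply Lemma 4.1 to each of the $\nu$ arcs $J$ of $2\eta$ agents. Each arc has $|N(J)|=4\eta$, and each agent lies in $N(J)$ for $4\eta$ of the arcs. Hence $4\eta\Delta\ge\nu c_0/2$. For the upper bound, cut the ring into $\lceil\nu/(\eta+1)\rceil$ arcs of at most $\eta+1$ agents. Each arc is a clique, on which the law of [1] costs $\bar c$. □

### C. Wind farm example (cont'd)

Theorem 4.2(c) answers the question of §II-A for agents satisfying $\mathcal A_{1\text{–}3}$. For fixed $\eta$, the graph itself keeps the cost per agent away from zero, whatever the controller.

Assumption $\mathcal A_2$ is essential for this conclusion. Without it, an agent can recover the inputs of its neighbors exactly, and exactly observed inputs are known to carry messages at negligible cost [19]. In the present problem a linear controller is enough to exploit this.

*Proposition 4.3:* Let $\mathcal A_1$ hold and $B\notin\operatorname{Im}B_w$. Then $\Delta_{\rm lti}=\bar c$ on every connected graph.

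*Proof:* Constraint (2) gives $\mathbf 1'v=(1-\psi)^{-1}\Psi\sum_jw_j$. Since $|v|^2\ge(\mathbf 1'v)^2/\nu$, we have $\Delta\ge\bar c$.

Choose $d$ with $d'B=1$ and $d'B_w=0$. The signal $\zeta_j:=\frac1{s+1}d'(sI-A_\alpha)x_j$ is obtained from $x_j$ by a stable proper filter, and it equals $\frac1{s+1}v_j$. For a gain $g>0$, the law

$$u_i=\bar Fx_i-g\sum_{j\in N_i}(\zeta_i-\zeta_j)$$

satisfies (2). In an orthonormal eigenbasis of the graph Laplacian, the map from $w$ to $v$ splits into the systems

$$\frac{(s+1)\Psi}{s+1+g\lambda-(s+1)\psi},$$

one for each eigenvalue $\lambda$. The simple eigenvalue $\lambda=0$ contributes $\bar c$. Since $(s+1)\Psi$ and $(s+1)\psi$ are stable and proper, the remaining loops are stable for large $g$ and have squared $H^2$ norms of order $O(1/g)$. □

In the turbine model of [1], the wind accelerates the nacelle directly, whereas the power reference does not, so $B\notin\operatorname{Im}B_w$. Granting $\mathcal A_1$, as is done there, high-gain dynamic controllers on the ring therefore approach the rank-one cost. This property is fragile. Independent white actuator noise of any positive intensity puts $B$ in the range of the disturbance matrix, and Theorem 4.2(c) then applies, after the normalization of Remark 3.1.

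## V. CONCLUDING REMARKS

We have studied the coordination problem of [1] under sparsity constraints, for single-input agents satisfying $\mathcal A_{1\text{–}3}$. The cost of coordination is governed by domination. The vanishing cost per agent of the rank-one law survives exactly on graph sequences with dominating sets of size $o(\nu)$, and nonlinear controllers do not enlarge this class. For LTI controllers, we have determined the cost up to a factor of order $(1+\ln k)^2$ on all undirected graphs, and asymptotically exactly on regular graphs with vanishing nontrivial normalized eigenvalues.

Two gaps remain. We do not know how much of the logarithmic factor in (10) is necessary. Also, the lower bounds of Theorems 3.4 and 3.5 are proved only for LTI controllers. On a general regular graph, Theorem 4.2 gives only $\Delta_{\rm all}\ge c_0\nu/k^2$, which leaves open whether nonlinear signaling can beat the order $\nu/k$ on expanders. Directed graphs, multi-input agents, and the soft constraints of [1, Sec. IV] have not been treated.
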